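# How Much Can Safe Screening Save in Pathwise SVM Computation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safe screening removes instances from a support vector machine (SVM) before training. It is mainly used when solutions are needed for $T$ values of the regularization parameter. We determine its worst-case benefit. For $n$ instances in any fixed dimension $d\ge2$, all $T$ exact solutions can be computed in $\tilde O(n+T+(nT)^{d/(d+1)})$ operations. For the standard SVM with a bias term, no screening scheme improves this exponent, even if it knows the solutions in advance. Schemes that attach each rule to an interval of parameters can cost $\Omega(nT)$, already in the plane. The main lower bound rests on a new estimate for covering point–hyperplane pairs by rectangles of constant sign, which is tight up to logarithmic factors in every dimension.

## 1. Introduction

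An SVM classifier depends on most of its training instances only through the side of the margin on which they lie. Ogawa et al. (2013), adapting the feature screening of El Ghaoui et al. (2010), showed that this side can often be certified before training. Their application was *pathwise computation*, in which $T$ classifiers are trained for model selection. Sharper rules followed (Ogawa et al., 2014; Wang et al., 2014; Mialon et al., 2020). These works prove that the rules are correct and measure the savings by experiment.

In this paper, we ask how much screening can be guaranteed to save. In fixed dimension, one SVM can be trained in linear time (Megiddo & Tamir, 1993), so the cost to beat is $O(nT)$. Exact path following (Hastie et al., 2004) spends linear time at each breakpoint, and breakpoints can be very numerous (Gärtner et al., 2012). We know of no earlier worst-case bound of $o(nT)$ for $T\le n$.

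Our main contribution is to show that the right cost is $n+T+(nT)^{d/(d+1)}$, up to logarithmic factors. Thus $n^{1/d}$ classifiers cost about as much as one, whatever the margins, the conditioning and the range of parameters. The result covers the unregularized bias term, which Ogawa et al. (2013) left open. We also show that the gain requires sharing rules between parameter values that are *not* adjacent on the path.

The algorithm combines classical tools of computational geometry, as Matoušek (1993) did for linear programming queries. Most of the novelty is in the lower bound. A screening scheme is essentially a *monochromatic cover* in the sense of Erickson (1996). His lower bounds are tight in the plane, but for $n$ points and $n$ hyperplanes they give $n^{4/3}$ in every dimension. We prove a bound of $n^{2d/(d+1)}/\log^6 n$ and realize the hard configuration along an actual SVM path. Related bounds are known in the semigroup model, for off-line simplex queries (Chazelle, 1997) and on-line halfspace queries (Brönnimann et al., 1993; Arya et al., 2012). To our knowledge, the tight exponent for covers is new for $d\ge3$.

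## 2. Problem Setup

Let $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, be the training set. For $\theta=(w,b)$, define the residuals and the loss by
$$e_i(\theta):=1-y_i(w^\top x_i+b),\qquad H(\theta):=\sum_i[e_i(\theta)]_+ .$$
Given a grid $0<C_1<\dots<C_T$, we must find for every $t$ a minimizer $\theta_t$ of
$$\tfrac12\|w\|^2+\tfrac\lambda2b^2+C_tH(\theta).\tag{1}$$
The choice $\lambda=0$ is the standard SVM. The choice $\lambda=1$ treats the bias as an extra feature, as in Ogawa et al. (2013). An instance belongs to $\mathcal R$, $\mathcal E$ or $\mathcal L$ when its residual is negative, zero or positive. Instances in $\mathcal R$ can be dropped, and those in $\mathcal L$ can be merged into one linear term.

We count arithmetic operations and comparisons on real numbers. Except in Lemma 5 and Theorem 6, $d$ is fixed and constants may depend on it. The notation $\tilde O$ hides powers of $\log n$.

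**Screening schemes** A *rule* is a set $S$ of instances and a set $U$ of grid indices such that either $e_i(\theta_t)\le0$ throughout $S\times U$, or $e_i(\theta_t)\ge0$ throughout $S\times U$. Allowing equality accommodates degenerate data and only strengthens our lower bounds. A *scheme* is a family of rules, and its *cost* is
$$\sum_{\text{rules}}(|S|+|U|)+\#\{(i,t)\text{ covered by no rule}\}.$$

This accounts for two ways of screening. One can enclose the solutions for $U$ in a region, test the instances against it one by one, and use the outcome once for each $t\in U$. One can also enclose the instances of $S$ in a region and test it once for each $t\in U$. An unscreened instance is passed to the solver, which must at least read it. Finding the regions is free.

An *interval scheme* is one in which every $U$ consists of consecutive indices. The method of Ogawa et al. (2013) is of this kind. So is any method that tests the instances individually at each grid value.

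**Theorem 1** *Fix $d\ge2$ and $\lambda\in\{0,1\}$, and let $B:=n+T+(nT)^{d/(d+1)}$.*

*(a) A deterministic algorithm computes $\theta_1,\dots,\theta_T$ exactly in $\tilde O(B)$ operations. Its tests form a scheme of cost $\tilde O(B)$.*

*(b) For all large $n$ and every $T$, there are a training set of size $\Theta(n)$ in $\mathbb R^d$ and a grid of size $T$ on which every scheme costs $\Omega(B/\log^6n)$.*

*(c) For all large $n$ and every $T\le n$, there are such a training set and grid on which every interval scheme costs $\Omega(nT)$.*

We prove (a) in sections 3 and 4, and (b) and (c) in section 5. When the bias is not unique, the lower bounds hold for every choice of minimizers.

## 3. Screening Instances in Blocks

We first screen at a given $\theta$. The next section removes the need to know $\theta$.

**Basic idea** We group the instances into nested blocks, so that any margin hyperplane cuts few of them. Uncut blocks are screened as a whole. For each smallest block, we prepare rules on a subdivision of the parameter space. Such a rule is reused whenever the path returns to its cell. We need two published results.

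*Partitions* (Matoušek, 1992). Let $\sqrt k\le\sigma<k$. In $O(k\log k)$ time, any $k$ points in $\mathbb R^d$ can be split into classes with sizes in $[\sigma,2\sigma)$, each enclosed in a simplex of dimension at most $d$, so that every hyperplane crosses $O((k/\sigma)^{1-1/d})$ simplices. To cross a simplex is to meet its relative interior without containing it.

*Cuttings* (Chazelle, 1993). For $k$ hyperplanes in $\mathbb R^d$, one can build in $O(k^d)$ time a tree of closed, possibly unbounded simplices with bounded degree and depth $O(\log k)$. The root is $\mathbb R^d$, and the children of a cell subdivide it. Every cell comes with the list of hyperplanes meeting its interior, and the lists at the leaves have size $O(1)$.

**Lemma 2** *Let $1\le s\le n$. After $\tilde O(ns^{d-1})$ preprocessing, one can find, for any $\theta$, an affine function $\Lambda$ with $H(\theta)=\Lambda(\theta)$ in $W=\tilde O((n/s)^{1-1/d})$ operations. The procedure accesses $\theta$ only by asking for signs of affine functions, in $O(\log n)$ rounds. Moreover, $H=\Lambda$ at every point that gives the same answers.*

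*Proof.* Treat each label $y$ separately. Split every block of $k>64s$ instances by a partition with $\sigma=\lceil\sqrt{ks}\rceil$, and recurse. The depth is $O(\log\log n)$. With each block, store the affine function $\sum e_i$ and its simplex, clipped to a box containing the data.

Given $\theta$, descend level by level. At a block, ask for the sign of $1-y(w^\top x+b)$ at the $O(1)$ vertices $x$ of its enclosure.

- If all values are nonpositive, the block contributes zero.
- If all values are nonnegative, it contributes its stored sum.
- Otherwise the margin hyperplane crosses its simplex, and we enter the block.

For a leaf block, write $e_i(\theta)=\pi^\top(x_i,1)$ with $\pi=(-yw,\,1-yb)$. If $\pi=0$, all residuals vanish. Otherwise let $\pi_j$ be the first nonzero coordinate. The signs of the residuals depend only on $\pi/|\pi_j|$, which lies in one of the $2(d+1)$ spaces $\{\pi_j=\pm1\}\cong\mathbb R^d$.

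In each of these spaces, prepare a cutting for the hyperplanes of the leaf block. An instance listed at the parent of a cell, but not at the cell itself, has a residual of constant weak sign on that cell. Store with the cell the sum of those residuals that are nonnegative there. The contribution of the block is then found by following one branch and testing the $O(1)$ instances that remain. After multiplication by $|\pi_j|$, each test is affine in $\theta$.

Preprocessing costs $\tilde O(ns^{d-1})$. Let $W(z)$ be the cost of processing a block of at most $zs$ instances. Then $W(z)=O(\log n)$ for $z\le64$, and otherwise
$$W(z)\le O(\sqrt z)+O\big(z^{(1-1/d)/2}\big)\,W(4\sqrt z).$$
Since $d\ge2$, the ratio $W(z)/z^{1-1/d}$ grows by at most a constant factor per level. This gives the stated cost. The last claim holds because the procedure is correct at every point and sees only the answers. ∎

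## 4. Pathwise SVM Computation

We now run the procedure of Lemma 2 at the *unknown* optimal solution. This is the technique of parametric search, and it uses a third classical result.

*Batched signs* (Megiddo, 1984). Suppose that an oracle reports the sign of any affine function at an unknown point of a space of fixed dimension. Then the signs of $W$ given affine functions can be found with $O(\log W)$ oracle calls and $O(W)$ further operations.

**Testing an unknown solution** Fix $C$. Let $\Psi(\theta)$ be the pair consisting of the objective (1) and $b^2$, ordered lexicographically. It is strictly convex in this order. It has a unique minimizer $\theta_F$ on every affine subspace $F$, since a nonnegative convex function with finitely many polyhedral quadratic pieces attains its infimum.

Let $g$ be affine and nonconstant on $F$, and let $\psi(t)$ be the minimum of $\Psi$ on $F\cap\{g=t\}$. The function $\psi$ decreases strictly up to $g(\theta_F)$ and increases strictly afterwards. For infinitesimal $\epsilon>0$, therefore,
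$$g(\theta_F)>0\iff\psi(\epsilon)<\psi(0),\qquad g(\theta_F)<0\iff\psi(-\epsilon)<\psi(0).\tag{2}$$
So one sign costs three problems of lower dimension.

**Algorithm 1** Solve($F$)

1. Run the procedure of Lemma 2 at $\theta_F$, answering each round by batched signs.
2. Answer an oracle call directly if its function is constant on $F$. Otherwise use (2), with three recursive calls.
3. Let $\Lambda$ be the resulting affine function. Let $F'\subseteq F$ be the subspace on which all tests answered by zero vanish.
4. Minimize $\Psi$ on $F'$ with $H$ replaced by $\Lambda$. Return the minimizer and its value.

**Lemma 3** *Algorithm 1 returns $\theta_F$ in $\tilde O(W)$ operations.*

*Proof.* Near $\theta_F$ in $F'$, all tests keep their signs, so $H=\Lambda$ there. Hence $\theta_F$ is a local minimizer in step 4, and by convexity it is the global one. Computing it takes linear algebra of constant size.

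At recursion depth $j$ we use a symbol $\epsilon_j$, infinitesimal over the ordered field $\mathbb R(\epsilon_1,\dots,\epsilon_{j-1})$. The preceding arguments hold over any real closed field. All tested functions have real coefficients, and the symbols occur only on the right-hand sides of the equations of $F$. Thus $\theta_F$ is affine in the symbols already introduced, and a nonzero $|g(\theta_F)|$ exceeds the next symbol, as (2) requires. Every compared quantity is a polynomial of degree at most two in at most $d+1$ symbols, so each operation takes constant time.

A call performs $O(W)$ operations and makes $O(\log^2n)$ recursive calls. The depth is at most $d+1$. ∎

*Proof of Theorem 1(a).* Preprocess once, and call Solve($\mathbb R^{d+1}$) for each $C_t$. The cost is $\tilde O(ns^{d-1}+T(n/s)^{1-1/d})$. Taking $s=(T^d/n)^{1/(d^2-1)}$, rounded and clipped to $[1,n]$, gives $\tilde O(B)$.

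Each block and each cutting cell yields one rule for each sign. Its set $S$ consists of the instances settled there, and $U$ consists of the indices $t$ whose outermost call settles them there. The sum of the sizes $|S|$ is bounded by the preprocessing cost. The sum of the sizes $|U|$ and the number of uncovered pairs are $O(TW)$. ∎

## 5. Limits of Safe Screening

We first find points and hyperplanes that admit no efficient rules. We then steer an SVM path through these points.

### 5.1. A configuration without efficient rules

For $p,q\in\mathbb R^d$, let
$$\rho(p,q):=p_1q_1+\dots+p_{d-1}q_{d-1}+p_d+q_d .$$
We regard $q$ as the hyperplane $\rho(\cdot,q)=0$.

**Theorem 4** *Fix $d\ge2$. There is $c>0$ such that the following holds whenever $m+T$ is large. Put $\Delta:=c(mT)^{-1/(d+1)}$, and call a pair* close *if $\Delta<\rho(p,q)\le2\Delta$. There are $P,Q\subset[-1,1]^d$ with $|P|=T$ and $|Q|=m$ such that:*

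*(i) $P\times Q$ contains $\Omega((mT)^{d/(d+1)})$ close pairs;*

*(ii) every $U\times S\subseteq P\times Q$ on which $\rho\ge-\Delta$ contains $O((|U|+|S|)\log^6(m+T))$ close pairs.*

The proof is in Supplementary A.

**Interpretation** For two sets of large volume, the distribution of $\rho$ is smooth at scale $\Delta$. It cannot have much mass just above zero and none a little below zero. The main difficulty is to transfer this fact to *every* pair of subsets of a sparse random sample.

### 5.2. Steering the regularization path

Let $d,m\ge2$ and $Z:=(2m)^d$. Define the triangle wave
$$\tau(X):=\operatorname{dist}\big(2mX,\{1,3,\dots,2m-1\}\big).$$
It maps each interval $I_i=[\frac i{2m},\frac{i+1}{2m}]$, $0\le i<2m$, linearly onto $[0,1]$. We say that $X$ has *digits* $i_0,i_1,\dots$ if the iterates satisfy $\tau^j(X)\in I_{i_j}$. Prescribing the first $k$ digits leaves an interval of length $(2m)^{-k}$. Call $X$ *admissible* if it lies in the middle half of such an interval with $k=d$.

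**Lemma 5** *Given any $2m+3$ points $q\in[-2,2]^d$, with repetitions allowed, there are a training set of $O(dm)$ instances in $\mathbb R^d$, including one for each $q$, and a strictly decreasing function $C(X)$ with the following property. For admissible $X$, every optimal solution at $C(X)$ determines a point $\hat p\in\mathbb R^d$ such that:*

*(i) the residual of the instance for $q$ has the sign of $\rho(\hat p,q)$;*

*(ii) $|\hat p_j-(2\tau^j(X)-1)|\le1/Z$ for $1\le j<d$;*

*(iii) $\#\{q:\rho(\hat p,q)>0\}\le2mX+3d$ and $\#\{q:\rho(\hat p,q)\ge0\}\ge2mX-3d$.*

*The instances, $C(X)$ and $\hat p$ are given by explicit rational formulas whose constants have $O(d^2\log m)$ bits.*

The proof is in Supplementary B. The first digit of $X$ sets how many of the given instances violate the margin. The other digits set the direction of the margin hyperplane.

### 5.3. Lower bounds

*Proof of Theorem 1(b).* Every scheme costs at least $T$ and at least the number of instances. Put $m=n$. If $\Delta<24d/m$, then $T=\Omega(n^d)$ and $B=O(T)$, so we are done. Assume that $\Delta\ge24d/m$.

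Take $P$ and $Q$ from Theorem 4. Apply Lemma 5 to $Q$ together with $m+3$ *ruler points* $(0,\dots,0,t)$, with $t$ evenly spaced in $[-2,2]$. For each $p\in P$, choose an admissible $X$ as follows.

- The digit $i_0$ is the number of these $2m+3$ points with $\rho(p,q)>0$. It is less than $2m$, because ruler points with $t\le-1$ are not counted.
- For $1\le j<d$, the digit $i_j$ satisfies $(1+p_j)/2\in I_{i_j}$.

Choose the values $X$ to be distinct, and use the values $C(X)$ as the grid.

By Lemma 5(ii), $|\hat p_j-p_j|\le2/m$ for $j<d$. Hence $\rho(\hat p,q)-\rho(p,q)$ is within $2d/m$ of $\hat p_d-p_d$. Suppose that $\hat p_d-p_d>22d/m$. Then every $q$ with $\rho(p,q)\ge-20d/m$ has $\rho(\hat p,q)>0$. Counting ruler points, there are at least $i_0+5d-1$ such $q$. This contradicts Lemma 5(iii), since $2mX\le i_0+1$. The case $\hat p_d-p_d<-22d/m$ contradicts the other inequality of (iii) in the same way. Therefore
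$$|\rho(\hat p,q)-\rho(p,q)|\le24d/m\le\Delta .$$

Every close pair thus has a positive residual, and only a rule with nonnegative residuals can cover it. Such a rule, restricted to $P\times Q$, satisfies $\rho\ge-\Delta$. By Theorem 4(ii), a scheme handles $O(\log^6n)$ close pairs per unit of cost. Theorem 4(i) completes the proof. ∎

*Proof of Theorem 1(c).* Put $m=n$. Apply Lemma 5 to $\lfloor2m/3\rfloor$ copies of each of $(\pm1,0,\dots,0)$, with the remaining points at the origin. The three values of $\rho$ are $\hat p_d\pm\hat p_1$ and $\hat p_d$. If $0.7m\le2mX\le1.3m$, then (iii) forces $\hat p_d=0$.

Choose $\min(T,\lfloor m/2\rfloor)$ consecutive digits $i_0$ in this range, and let $i_1$ alternate between $0$ and $2m-1$. Fill the rest of the grid arbitrarily. Along the chosen values, $\hat p_1$ alternates in sign, so $\Omega(n)$ instances alternate between $\mathcal R$ and $\mathcal L$. An interval rule containing one of them covers at most one chosen value. Each such instance therefore costs $\Omega(T)$. ∎

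**Growing dimension** The gain in Theorem 1(a) shrinks as $d$ grows. Under the strong exponential time hypothesis (SETH), every algorithm loses its polynomial gain at a barely nonconstant dimension.

**Theorem 6** *Assume SETH, and let $\varepsilon>0$. No algorithm solves all pathwise problems with $T\le n$, dimension $2^{O(\log^*n)}$ and rational data of polylogarithmic bit length in time $O(n^{2-\varepsilon})$.*

*Proof.* Chen (2020) proved that, under SETH, computing $\max_{a\in\mathcal A,z\in\mathcal B}a^\top z$ requires time $N^{2-o(1)}$. Here $\mathcal A,\mathcal B\subset\mathbb Z^e$ have size $N$, the dimension is $e=2^{O(\log^*N)}$, and the entries are bounded by $R=N^{O(1)}$.

Choose a constant $k$ with $N^k\ge100eR^2$, and put $d=ke+1$ and $m=5dN$. Represent $a\in\mathcal A$ by the point with $a_l/R$ in position $j_l=(l-1)k+1$ for each $l$, and zeros elsewhere. Apply Lemma 5 to $10d$ copies of each point and three further copies of one of them.

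For $z\in\mathcal B$, let $i_0=4d$, and let the $k$ digits starting at position $j_l$ be the first $k$ digits of $(1+z_l/R)/2$. Let $X$ be the midpoint of the resulting interval. By (ii), $|\hat p_{j_l}-z_l/R|\le3(2m)^{-k}$.

By (iii), at most $7d+1<10d$ points have $\rho>0$, so none has. Also by (iii), some point has $\rho\ge0$. Thus $\max_q\rho(\hat p,q)=0$, and rounding $-R^2\hat p_d$ gives $\max_aa^\top z$. The reduction uses $N^{1+o(1)}$ instances, at most $N$ grid values and $N^{1+o(1)}$ time. ∎

## 6. Conclusions and Discussions

We determined the worst-case cost of safe screening for pathwise SVM computation in every fixed dimension $d\ge2$, up to logarithmic factors. Screening always allows a polynomial saving over $nT$, but rules restricted to intervals of the path can lose all of it.

The logarithmic factors in our algorithm grow with $d$, and we make no claim about its practical speed. Theorem 1(b) concerns schemes as defined in section 2. It does not cover, for example, methods that compare a block of instances with a block of solutions at unit cost.

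If the bias is omitted altogether, part (a) still holds, by starting Algorithm 1 from $\{b=0\}$. For $d\ge3$, the lower bounds then hold with $d-1$ in place of $d$, by appending a constant feature. The exponent of that variant lies between $(d-1)/d$ and $d/(d+1)$, and we leave its value open.

## Supplementary A. Proof of Theorem 4

Let $\mu$ be the uniform probability measure on $[-1,1]^d$, and draw all points of $P$ and $Q$ independently from it. Put $M=m+T$ and $L=\lceil\log_2M\rceil$.

The first step is the smoothing property of the Radon transform. Fourier and finite-difference arguments of this kind are familiar in discrepancy theory (Beck & Chen, 1987; Chazelle et al., 1995). The later steps encode a set by a small sample, in the spirit of Kleitman & Winston (1982).

**A continuous estimate** Define
$$\varphi(t):=\sum_{j=0}^d(-1)^j\binom dj\mathbf 1_{(1,2]}(t+4j).$$
Then
$$\varphi(t)\ge\mathbf 1[1<t\le2]-2^d\,\mathbf 1[t<-1],\tag{3}$$
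and $|\hat\varphi(\xi)|\le|1-e^{4i\xi}|^d$. In particular, $|\hat\varphi(\xi)|^2/|\xi|^{d-1}$ is bounded. For measurable $A\subseteq[-1,1]^d$, let
$$g_A(q):=\int_A\varphi(\rho(p,q)/\Delta)\,d\mu(p).$$
We claim that, for a constant $K=K(d)$,
$$\int g_A^2\,d\mu\le K\Delta^{d+1}\mu(A).\tag{4}$$

Write $q=(a,q_d)$. The Fourier transform of $g_A$ in $q_d$ is $2^{-d}\Delta\,\hat\varphi(\Delta\xi)\,\widehat{\mathbf 1_A}(-\xi a,-\xi)$. By Plancherel's theorem and the substitution $\zeta=-\xi a$, the integral of $g_A^2$ over $\mathbb R^d$ is a constant times
$$\Delta^{d+1}\iint\frac{|\hat\varphi(\Delta\xi)|^2}{|\Delta\xi|^{d-1}}\,\big|\widehat{\mathbf 1_A}(\zeta,-\xi)\big|^2\,d\zeta\,d\xi .$$
A second use of Plancherel's theorem gives (4). We fix $c$ by requiring $288K\,mT\Delta^{d+1}=1$.

**Counting close pairs** A pair is close with probability $\Theta(\Delta)$. Conditionally on either member, this probability is $O(\Delta)$. The number of close pairs therefore has mean $\Theta(mT\Delta)$ and second moment $O((mT\Delta)^2)$. By the Paley–Zygmund inequality, (i) holds with probability bounded away from zero. It remains to prove (ii) with probability $1-o(1)$.

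**Two properties of the sample** Let $(\mathcal X,\mathcal Y)$ be $(P,Q)$ or $(Q,P)$, and recall that $\rho$ is symmetric. For $G\subseteq\mathcal Y$, define
$$\nu_G(p):=\#\{q\in G:(p,q)\text{ is close}\},\qquad\gamma_G(p):=\#\{q\in G:\rho(p,q)<-\Delta\}.$$
A *test set* of $G$ is a set $A=\{p\in[-1,1]^d:\nu_G(p)\ge\alpha,\ \gamma_G(p)\le\beta\}$ with integers $0\le\alpha,\beta\le M$. With probability $1-o(1)$, for every $G$, every test set $A$ of $G$ and every integer $1\le k\le M$,
$$|\mathcal X\cap A|\le6|\mathcal X|\mu(A)+(|G|+6)L,\tag{5}$$
$$\#\{q\in\mathcal Y\setminus G:g_A(q)>\mu(A)/k\}\le6|\mathcal Y|\,\mu\{g_A>\mu(A)/k\}+(|G|+6)L.\tag{6}$$

To see this, fix the indices of $G$ and condition on its points. Both counts are then binomial. A binomial variable is at least $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean. There are at most $M^j(M+1)^3$ choices with $|G|=j$, and each inequality fails with probability at most $M^{-j-6}$. A union bound applies. From now on we assume (5) and (6) for both orders of $P$ and $Q$.

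**Small representatives** Put $E=c_1L^4$ and $D=2^{d+5}L^2E$, where $c_1$ is a large integer depending on $d$. Every $Y\subseteq\mathcal Y$ has a subset $G$ with $|G|\le|Y|/(20L)$ such that, for all $p$,
$$\big|\min(40L\,\nu_G(p),D)-\min(\nu_Y(p),D)\big|\le E,\tag{7}$$
and likewise for $\gamma$.

Indeed, keep each element of $Y$ independently with probability $1/(40L)$. The size bound holds with probability at least $1/2$. As $p$ varies, $\nu_Y$ and $\gamma_Y$ count only $O(M^d)$ different subsets, because these are determined by an arrangement of $3|Y|$ hyperplanes. For a subset of size at most $D$, the Chernoff bound shows that (7) fails with probability at most $2\exp(-E^2/(120LD))$. For a larger subset, apply this to $D$ of its elements. If $c_1$ is large, the union bound leaves a valid $G$.

**Halving** Suppose that a rectangle with $\rho\ge-\Delta$ has more than $D(|U|+|S|)$ close pairs. Repeatedly delete elements that belong to fewer than $D$ close pairs. A nonempty rectangle remains. Call its larger side $X_0\subseteq\mathcal X$ and its smaller side $Y_0\subseteq\mathcal Y$.

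For $0\le i\le L+1$, put
$$a_i=D-2^{d+3}LE\,i\ \ge D/2,\qquad b_i=2Ei .$$
We construct nonempty sets $X_i\subseteq[-1,1]^d$ and sets $Y_i\subseteq\mathcal Y$ with $|Y_{i+1}|\le|Y_i|/2$, such that
$$\nu_{Y_i}\ge a_i\quad\text{and}\quad\gamma_{Y_i}\le b_i\quad\text{on }X_i,\tag{8}$$
and such that $\mu(X_i)\ge|Y_i|/(12|\mathcal X|)$ for $i\ge1$. This is a contradiction, because $Y_{L+1}$ is empty and $a_{L+1}>0$.

Condition (8) holds for $i=0$. Given stage $i\le L$, put $k=|Y_i|$. By (8), $k\ge D/2$. Choose a representative $G\subseteq Y_i$. For large $M$ it satisfies
$$|G|+(|G|+6)L\le k/4.\tag{9}$$
Let $A$ be the test set on which $40L\nu_G\ge a_i-E$ and $40L\gamma_G\le b_i+E$. By (7), and since $b_{i+1}<D$, the set $A$ contains $X_i$, and
$$\nu_{Y_i}\ge a_i-2E\quad\text{and}\quad\gamma_{Y_i}\le b_{i+1}\quad\text{on }A.\tag{10}$$
Moreover, $\mu(A)\ge k/(12|\mathcal X|)$. For $i\ge1$ this follows from $X_i\subseteq A$. For $i=0$ it follows from (5), (9) and $|X_0|\ge k$.

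By Chebyshev's inequality and (4),
$$6|\mathcal Y|\,\mu\{g_A>\mu(A)/k\}\le\frac{6|\mathcal Y|K\Delta^{d+1}k^2}{\mu(A)}\le72K\,mT\Delta^{d+1}k=\frac k4 .$$
Let $Y_{i+1}:=\{q\in Y_i:g_A(q)>\mu(A)/k\}$. By (6) and (9), $|Y_{i+1}|\le k/2$.

The sum of $g_A$ over $Y_i\setminus Y_{i+1}$ is at most $\mu(A)$. By (3) and (10), the average of $\nu_{Y_i\setminus Y_{i+1}}$ over $A$ is therefore at most $1+2^db_{i+1}$. Let $X_{i+1}$ be the part of $A$ on which this count is at most $2+2^{d+1}b_{i+1}$. Markov's inequality gives
$$\mu(X_{i+1})\ge\mu(A)/2\ge|Y_{i+1}|/(12|\mathcal X|),$$
and $X_{i+1}$ is nonempty because $\mu(A)>0$. On $X_{i+1}$ we have $\gamma_{Y_{i+1}}\le b_{i+1}$ and
$$\nu_{Y_{i+1}}\ge a_i-2E-2-2^{d+2}(L+1)E\ge a_{i+1}.$$
This completes the construction. Since $D=O(L^6)$, part (ii) follows. ∎

## Supplementary B. Proof of Lemma 5

Stretching coordinates to control an SVM path is an idea of Gärtner et al. (2012). Our wave is related to the zonotopes with complex cross-sections of Bern et al. (1995).

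Write "poly" for any quantity bounded by $Z^{O(1)}$, with an absolute exponent. Put $\eta=Z^{-c_0}$, $\kappa=\eta^d$ and $\delta=\kappa^4$, where $c_0$ is a large absolute integer. None of the poly factors below depends on $c_0$.

**The training set** Use the variables $v_1=\kappa w_1$, $v_j=w_j$ for $j\ge2$, and $r=1-b$. With $C'=\kappa^2C$, the objective multiplied by $\kappa^2$ is
$$\tfrac12v_1^2+\tfrac{\kappa^2}2\Big(\sum_{j\ge2}v_j^2+\lambda(1-r)^2\Big)+C'H.\tag{11}$$
For any linear form $\ell(v)$, a positive instance can realize the loss $[r+\ell]_+$, and a negative instance can realize $[2-r+\ell]_+$. Let $k$ range over $1,3,\dots,2m-1$. We use four groups of instances.

1. Negative instances for the $2m$ forms $-(1+\frac k{2m})v_1\pm\frac{v_2}{2m}$ and for the form $-\frac{v_2}{4m}$. Let $A(v_1,v_2)$ be their total loss at $r=0$.

2. One negative instance with loss $[2-r]_+$.

3. For each $2\le j<d$, take the $2m$ forms $kv_1-2mv_j\pm v_{j+1}$ and the form $2v_1-v_{j+1}$. Let $B_j(v)$ be the sum of their absolute values. For each such form $\ell$, put $t=\eta^{j-1}\ell$ and add three instances with total loss $[r+t]_++[r-t]_++[2-r]_+$. This total equals $2+\max(|t|,|r|)$ for $r\le2$, and it is increasing for $r\ge2$.

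4. For each given point $q$, a positive instance with loss $[r+\delta\ell_q]_+$, where $\ell_q=q_dv_1+\sum_{j<d}q_j(2v_{j+1}-v_1)$.

Define
$$\hat p:=\Big(\frac{2v_2}{v_1}-1,\ \dots,\ \frac{2v_d}{v_1}-1,\ \frac r{\delta v_1}\Big).$$
The residual for $q$ equals $\delta v_1\rho(\hat p,q)$. This gives (i) once we show that $v_1>0$.

**The waves** Suppose that $v_1=2/(1+x)$ with $x\in[0,1]$. At $r=0$, the paired residuals in group 1 are $\frac{v_1}{2m}(2mx-k\pm v_2/v_1)$. For $v_2>0$, the pair with index $k$ has slope $\frac1{2m}$ in $v_2$ if $|2mx-k|<v_2/v_1$, and slope zero otherwise. For $v_2<0$, its slope is nonpositive. Adding the last instance of the group, we obtain
$$\partial_{v_2}A\le-\tfrac1{4m}\ \text{ below }v_1\tau(x),\qquad\partial_{v_2}A\ge\tfrac1{4m}\ \text{ above it}.\tag{12}$$
Similarly, $|s+t|+|s-t|=2\max(|s|,|t|)$ shows that, when $v_j/v_1\in[0,1]$,
$$\partial_{v_{j+1}}B_j\le-1\ \text{ below }v_1\tau(v_j/v_1),\qquad\partial_{v_{j+1}}B_j\ge1\ \text{ above it}.\tag{13}$$

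**The parameter** For admissible $X$, put
$$v^\circ:=\frac2{1+X}\big(1,\tau(X),\dots,\tau^{d-1}(X)\big).$$
Exactly one hinge of $A$ is at its kink at $v^\circ$. Giving it weight $1/2$ yields a subgradient $(-F,0)$ of $A$. Explicitly, let $k_0$ be the odd integer nearest to $2mX$. Then
$$F=2\sum_{k<k_0}\Big(1+\frac k{2m}\Big)+\beta\Big(1+\frac{k_0}{2m}\Big),$$
where $\beta=1/2$ if $2mX<k_0$ and $\beta=3/2$ otherwise. Thus $F\in[1/2,4m]$, and $F$ is nondecreasing in $X$.

Set $C':=v_1^\circ/F\in[\frac1{4m},4]$ and $C(X):=C'/\kappa^2$. This is strictly decreasing in $X$. By the subgradient inequality, $\frac12v_1^2+C'A$ exceeds its value at $v^\circ$ by at least $\frac12(v_1-v_1^\circ)^2$.

**Locating the solution** Let $(v,r)$ minimize (11). Comparison with $v=0$, $r=0$ gives $\|v\|\le\mathrm{poly}/\kappa$.

Consider the slope in $r$ of (11) divided by $C'$. For $r>\delta\max_q|\ell_q|$, group 4 contributes $2m+3$. Groups 1 and 2 contribute at least $-(2m+2)$, group 3 contributes at least zero, and the regularizer contributes more than $-1$. So the slope is positive. For $r<-\delta\max_q|\ell_q|$, group 2 contributes $-1$ and nothing contributes positively. Hence $|r|\le\mathrm{poly}\cdot\kappa^3$.

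Let $\bar v$ minimize
$$J(v):=\tfrac12v_1^2+\tfrac{\kappa^2}2\sum_{j\ge2}v_j^2+C'\Big(A+\sum_{j=2}^{d-1}\eta^{j-1}B_j\Big).$$
Again $\|\bar v\|\le\mathrm{poly}/\kappa$. With $r$ fixed at its optimal value, (11) differs from $J$ plus a constant by at most $\mathrm{poly}\cdot\kappa^3$, both at $v$ and at $\bar v$. Since $J$ is $\kappa^2$-strongly convex, $\|v-\bar v\|\le\mathrm{poly}\cdot\sqrt\kappa$.

The terms of $J$ other than $\frac12v_1^2+C'A$ are nonnegative, and their sum at $v^\circ$ is at most $\mathrm{poly}\cdot\eta$. Therefore $|\bar v_1-v_1^\circ|\le\mathrm{poly}\cdot\sqrt\eta$. In particular, $\bar v_1=2/(1+x)$ for some $x\in(0,1)$ with $|x-X|\le\mathrm{poly}\cdot\sqrt\eta$.

We now show by induction that $\bar v_{j+1}=\bar v_1\tau^j(x)$ for $1\le j<d$. Vary this coordinate alone in $J/C'$. By (12) or (13), one term pushes it towards the claimed value with slope at least $\eta^{j-1}/(4m)$. The term $\eta^jB_{j+1}$, if present, has slope at most $4m^2\eta^j$ in absolute value. The regularizer opposes the push only below the claimed value, which lies in $[0,2]$, and then by at most $2\kappa^2/C'$. The first slope dominates, which proves the claim.

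Since $\tau$ is $2m$-Lipschitz, we conclude that $\|v-v^\circ\|\le\mathrm{poly}\cdot\sqrt\eta$. For large $c_0$, this gives $v_1>0$ and (ii).

**Counting margin violations** Optimality in $r$ reads
$$N_4=N_1+1-N_3+\lambda\kappa^2(1-r)/C'.$$
Here $N_1$ lies between the numbers of positive and of nonnegative residuals in group 1, and $N_4$ does so for group 4. The number $|N_3|$ is at most the number of forms in group 3 with $\eta^{j-1}|\ell|\le|r|$.

For each $j$ and each sign, the values $kv_1-2mv_j\pm v_{j+1}$ are spaced $2v_1$ apart. Also $2v_1-v_{j+1}\ge1/2$. Hence $|N_3|\le2(d-2)$.

The paired residuals in group 1 have the signs of $y_\pm-k$, for numbers $y_\pm$ within $0.1$ of $2mX\pm\tau(X)$. The number of indices $k$ below $y_\pm$, strictly or not, is within $1$ of $y_\pm/2$. The last residual of the group is positive. Hence $|N_1-(2mX+1)|\le2.1$.

Together these give $|N_4-2mX|\le2d+1\le3d$, which is (iii). ∎

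## References

Arya, S., Mount, D. M., and Xia, J. Tight lower bounds for halfspace range searching. *Discrete & Computational Geometry*, 47:711–730, 2012.

Beck, J. and Chen, W. W. L. *Irregularities of Distribution*. Cambridge University Press, 1987.

Bern, M., Eppstein, D., Guibas, L., Hershberger, J., Suri, S., and Wolter, J. The centroid of points with approximate weights. In *European Symposium on Algorithms*, 1995.

Brönnimann, H., Chazelle, B., and Pach, J. How hard is half-space range searching? *Discrete & Computational Geometry*, 10:143–155, 1993.

Chazelle, B. Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry*, 9:145–158, 1993.

Chazelle, B. Lower bounds for off-line range searching. *Discrete & Computational Geometry*, 17:53–65, 1997.

Chazelle, B., Matoušek, J., and Sharir, M. An elementary approach to lower bounds in geometric discrepancy. *Discrete & Computational Geometry*, 13:363–381, 1995.

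Chen, L. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16(4):1–50, 2020.

El Ghaoui, L., Viallon, V., and Rabbani, T. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219, 2010.

Erickson, J. New lower bounds for Hopcroft's problem. *Discrete & Computational Geometry*, 16:389–418, 1996.

Gärtner, B., Jaggi, M., and Maria, C. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1):168–195, 2012.

Hastie, T., Rosset, S., Tibshirani, R., and Zhu, J. The entire regularization path for the support vector machine. *Journal of Machine Learning Research*, 5:1391–1415, 2004.

Kleitman, D. J. and Winston, K. J. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

Matoušek, J. Efficient partition trees. *Discrete & Computational Geometry*, 8:315–334, 1992.

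Matoušek, J. Linear optimization queries. *Journal of Algorithms*, 14:432–448, 1993.

Megiddo, N. Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, 31:114–127, 1984.

Megiddo, N. and Tamir, A. Linear time algorithms for some separable quadratic programming problems. *Operations Research Letters*, 13:203–211, 1993.

Mialon, G., d'Aspremont, A., and Mairal, J. Screening data points in empirical risk minimization via ellipsoidal regions and safe loss functions. In *International Conference on Artificial Intelligence and Statistics*, 2020.

Ogawa, K., Suzuki, Y., and Takeuchi, I. Safe screening of non-support vectors in pathwise SVM computation. In *International Conference on Machine Learning*, 2013.

Ogawa, K., Suzuki, Y., Suzumura, S., and Takeuchi, I. Safe sample screening for support vector machines. arXiv:1401.6740, 2014.

Wang, J., Wonka, P., and Ye, J. Scaling SVM and least absolute deviations via exact data reduction. In *International Conference on Machine Learning*, 2014.
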